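# A Cryptographic Barrier to Recovering Solutions from Exact Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## I. Introduction

For almost every program with quadratic data, concave or not, the optimal Lagrange multipliers reduce the search for a solution to one system of linear equations. In this paper it is shown that, if factoring is hard, there is no comparable reduction in degree three. No strongly polynomial procedure, given the exact multiplier, finds even a rough approximation to the solution for almost every cubic objective on the unit ball.

Consider the problem

$$\text{(P):}\qquad \text{maximize } f(x),\ \text{ subject to }\ g(x)\le 0,$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are polynomial. Let $L(x,\lambda)=f(x)-\langle\lambda,g(x)\rangle$. A Kuhn-Tucker pair satisfies

$$\nabla_xL(x^*,\lambda^*)=0,\qquad g(x^*)\le0,\qquad \lambda^*\ge0,\qquad \langle\lambda^*,g(x^*)\rangle=0. \tag{1.1}$$

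Gould and Howe [1] asked how $\lambda^*$, if known, could be used to find $x^*$ or another local solution. Under second order sufficiency and strict complementarity they proved that $x^*$ is a local maximizer of an exponential Lagrangian built from $\lambda^*$. They left the computational consequences open. Later saddle point theorems [2], [3] also leave a nonconcave search to be performed.

If $f$ and $g$ are quadratic, the first equation in (1.1) is linear in $x$, and for almost all data its matrix is nonsingular. To see this, fix the set of positive multipliers. Solve the equations in (1.1) for the linear part of $f$ and the constant terms of the corresponding constraints. This expresses the data as a polynomial function of equally many parameters, among which $\det\nabla^2_xL=0$ defines a null set. Methods for maximizing a quadratic on a ball rest on this linear system [4].

The next case is

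$$(\mathrm P_3):\qquad \text{maximize } f(x),\ \text{ subject to }\ |x|^2-1\le0,\qquad \deg f\le3.$$

Two difficulties stand in the way of a negative answer for almost all such $f$.

(1) Ordinary hardness proofs concern a null set of data. For example, maximize $|x|^2-\langle a,x\rangle^2$ subject to $x_i^2\le1$. If the numbers $a_i$ can be split into two parts with equal sums, the solutions are these splittings and every multiplier is 1. Recovery from the multipliers is therefore NP-hard even for quadratic data, where it is almost always easy.

(2) The exact multiplier does identify the solution. The gradients of a cubic at two points can be prescribed freely. Thus two Kuhn-Tucker points on the sphere with a common multiplier impose $2n$ linear conditions on $f$, with only $2n-1$ parameters available. For almost every $f$ no such pair exists. Moreover, information of this kind can sometimes be extracted from a single real number in polynomial time, as in integer relation algorithms [5].

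We assume that there are pseudorandom functions computed by Boolean formulas of polynomial size. This follows from the hardness of factoring Blum integers [6]. It will be shown that, for every strongly polynomial procedure and all large $n$, there is a nonempty open set of well conditioned problems $(\mathrm P_3)$ on which the procedure fails. Given $f$ and the exact $\lambda^*$, it does not even produce a vector within $89^\circ$ of $x^*$. Since the set is open, no genericity hypothesis removes the failure.

The proof makes the program generate pseudorandom digits in its own multiplier. There are more of these digits than the procedure can read, although their number does not affect the bound on the dimension. Whatever a small perturbation of the data discloses about $x^*$ lies beneath them.

The closest earlier results concern worst cases. Megiddo [7] showed that finding an optimal basis from a dual optimum in strongly polynomial time is as hard as strongly polynomial linear programming. Nesterov [8] proved that maximizing a cubic form on the sphere is NP-hard, and Hillar and Lim [9] proved hardness for tensor eigenvalues and eigenvectors. Practical primal recovery is discussed in [10]. Lipton [11] used factoring to obtain lower bounds for arithmetic programs. We know of no earlier hardness theorem for recovery from an exact positive multiplier that survives the deletion of a null set of data.

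Section II contains the main theorem, and Section III discusses its scope. Section IV treats numbers of unrestricted length under a stronger assumption. Section V gives an example. Section VI shows that, with one quartic constraint, the multiplier need not lead to any local solution.

## II. Results

A *procedure* consists of one program for each $n$, of length polynomial in $n$. It takes real inputs, uses the constants 0 and 1, performs the four arithmetic operations exactly, and branches three ways on signs. Every divisor is tested first, and a zero divisor stops the run.

A procedure is *polynomial* if its number of steps is bounded by a polynomial in $n$. It is *strongly polynomial* [12] if, in addition, on every rational input the binary length of each computed number is bounded by a polynomial in the input length. Gaussian elimination is an example.

Let $\|f\|=\max_{|x|\le1}|f(x)|>0$. If $(\mathrm P_3)$ has a solution with $|x^*|=1$, its *condition number* is the least $\chi$ such that

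$$f(x^*)-f(x)\ \ge\ \chi^{-1}\|f\|\,(1-\langle x,x^*\rangle)\qquad\text{for all }|x|\le1. \tag{2.1}$$

On the ball, $|x-x^*|^2\le2(1-\langle x,x^*\rangle)$. A finite $\chi$ therefore gives a unique solution, a positive multiplier, and second order sufficiency.

Let $\kappa$ be a security parameter. A quantity is *negligible* if it is eventually smaller than every inverse power of $\kappa$. For random strings, write $X\approx X'$ if every family of Boolean circuits of polynomial size accepts them with probabilities whose difference is negligible. We use the standard hybrid argument to combine polynomially many replacements. Our assumption is the following.

**$H_1$:** There are a polynomial time key generator and Boolean formulas $F(y,j)$, $j\in\{0,1\}^\kappa$, of size polynomial in $\kappa$, with this property. For a random key $y$, the values at any polynomially long list of distinct $j$ are $\approx$ independent fair bits.

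Naor and Reingold [6] derive such functions from the hardness, for polynomial size circuits, of either factoring Blum integers or the decisional Diffie-Hellman problem. Their precomputed values are included in the key.

An *arithmetic formula* is a binary tree of additions and multiplications whose leaves are variables or integers. Let $U_Q$ be uniform on $\{0,\dots,Q-1\}$.

**LEMMA 1.** Assume $H_1$. There is a fixed polynomial $p$ with the following property. For every polynomially bounded $B=B(\kappa)$ and all large $\kappa$, there are an integer $Q\ge2^B$, an arithmetic formula $C$ with at most $p(\kappa)$ leaves, and an efficiently sampled string $y$ of at most $p(\kappa)$ bits, such that

$$C(y)\approx U_Q .$$

The integer $Q$ and the constants of $C$ have polynomial length.

The lengths of the constants depend on $B$. The polynomial $p$ does not.

**PROOF:** (i) We first produce pseudorandom residues, using Chinese remainders to run many computations at once, as in [13]. Let $q\ge6$ be the product of the first several primes $\pi_l$, and suppose $q$ has polynomial length. Write $F$ with AND and NOT gates, and replace these by $uv$ and $1+(-1)u$. Call the resulting arithmetic formula $\tilde F$.

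Give the pairs $(l,i)$, $0\le i<\kappa$, distinct codes $j(l,i)\in\{0,1\}^\kappa$. Choose $J_i\in\{0,\dots,q-1\}^\kappa$ with $J_i\equiv j(l,i)\pmod{\pi_l}$ for every $l$. Put

$$E_q(y)=\sum_{i<\kappa}2^i\,\tilde F(y,J_i).$$

Modulo $\pi_l$, this equals $\sum_i2^iF(y,j(l,i))$. The primes are polynomially bounded, so a uniform $\kappa$-bit integer is negligibly far from uniform modulo each of them. Hence

$$E_q(y)\bmod q\ \approx\ U_q .$$

Written by Horner's rule, $E_q$ has $S$ leaves, where $S$ is polynomial in $\kappa$ and independent of $q$. Each leaf has absolute value at most $q$. Induction on the tree gives $|E_q(y)|\le q^S$.

(ii) The quotient of $E_q(y)$ by $q$ may disclose the key, and a formula cannot discard it. We cover it with digits already produced.

Let $Q_0=2^{2S\kappa}$, and let $C_0$ be the integer formed from $2S\kappa$ fair bits. Given $C_k$ and $Q_k$, let $q$ be the largest product of initial primes with $q\le Q_k^{1/(2S)}$. With a fresh key $y_k$, set

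$$C_{k+1}=qC_k+E_q(y_k),\qquad Q_{k+1}=qQ_k .$$

If $C_k$ is replaced by $U_{Q_k}$, then $C_{k+1}$ becomes

$$q\bigl(U_{Q_k}+\lfloor E_q(y_k)/q\rfloor\bigr)+\bigl(E_q(y_k)\bmod q\bigr).$$

For each key, the shift inside the first parentheses has size at most $Q_k^{1/2}$. Deleting it changes the distribution by at most $Q_k^{-1/2}\le2^{-\kappa}$ in total variation. The key now appears only in the residue, which may be replaced by $U_q$. The result is $U_{Q_{k+1}}$.

(iii) The next prime after those dividing $q$ is at most $q-1$. By maximality, $q^2>Q_k^{1/(2S)}$. Thus $\log Q_k$ at least doubles every $4S$ stages. Stop when $Q_k\ge2^B$. For large $\kappa$ this takes at most $4S\kappa$ stages, whatever the polynomial bound on $B$.

Let $y$ collect the initial bits and all the keys. The size bounds follow, and a hybrid argument over the stages gives $C(y)\approx U_Q$. □

We next write equations which determine $y$ without disclosing it, using Naor's commitment scheme [14]. Let the key generator use $\mu\ge\kappa$ random bits. For $r\in\{0,1\}^\mu$, let $G(r)$ consist of the first $3\mu$ values of $F$ under the key generated from $r$.

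Let $b$ be a new string of $\kappa$ fair bits, and let $d_1,d_2,\dots$ be the bits of $(y,b)$. Choose $R\in\{0,1\}^{3\mu}$ and the $r_i\in\{0,1\}^\mu$ uniformly, and put

$$Z_i=G(r_i)\oplus d_iR,\qquad t=C(y). \tag{2.2}$$

Call the distribution of $(b,R,Z,t)$ *real*. In the *ideal* distribution these four components are independent and uniform, with $t=U_Q$.

**LEMMA 2.** The real and ideal distributions are $\approx$. Moreover, from $(R,Z)$ and further random bits one can construct at most $3K$ linear forms $\ell_j$ on symmetric $K\times K$ matrices, with the following properties.

(a) The number $K$ is bounded by a polynomial in $\kappa$ independent of $B$. Each form has integer coefficients of total absolute value at most 6. The forms include all $Y_{ii}-Y_{11}$.

(b) In the real case, with probability at least an inverse polynomial, the system is *good*. This means that exactly one $s\in\{\pm1\}^K$ with $s_1=1$ satisfies all the equations $\ell_j(ss^T)=0$, and its bits $(1+s_i)/2$ contain $y$ and $b$ in designated positions.

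(c) Here $K=(\kappa+1)K_0$, and the last $\kappa K_0$ positions hold $K_0$ copies of each bit of $b$.

**PROOF:** Replace each $G(r_i)$ by a uniform string. Then $Z$ is uniform and independent of $(y,b,R)$. Lemma 1 now gives the first assertion.

Except with probability $2^{-\mu}$, the string $R$ is not of the form $G(r)\oplus G(r')$. In that case all solutions $(d',r')$ of the equations for $Z$ in (2.2) have $d'=d$.

The Valiant-Vazirani lemma [15] states that a random number of random affine equations modulo 2 isolates one element of any nonempty subset of $\{0,1\}^k$ with probability at least $1/(8k)$. Add such equations on $(d',r')$.

Check all the equations by a circuit of NAND gates with a fixed number $K_0$ of wires, the first being the constant 1. A gate with inputs $i,j$ and output $k$ corresponds to the form

$$2Y_{1k}+Y_{1i}+Y_{1j}+Y_{ij}-Y_{11}.$$

Forms $Y_{1k}-Y_{1i}$ impose acceptance and create the copies. Finally add the forms $Y_{ii}-Y_{11}$. □

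Following Valiant [16], represent $C$ by a directed graph. A leaf is a labelled edge, a product is a series connection, and a sum is a parallel connection. Number the vertices $1,\dots,N$ from source to sink. The weighted adjacency matrix $A$ is strictly lower triangular, and $((I-A)^{-1})_{N1}=C(y)$.

The entries of $A$ are affine in $y$. Thus $A=A(s)=\sum_i s_iA_i$, where the matrices $A_i$ do not depend on $y$. Conjugate by $\operatorname{diag}(\tau,\tau^2,\dots,\tau^N)$ with a small rational $\tau>0$. We obtain

$$\sum_i\|A_i\|\le\frac1{9K},\qquad \bigl((I-A(s))^{-1}\bigr)_{N1}=\delta\,C(y), \tag{2.3}$$

where $\delta=\tau^{N-1}$ has polynomial length.

Let $n\ge K^2+N$. Regard $K^2$ coordinates of $x\in R^n$ as a matrix, with symmetric part $Y$, and let $w$ consist of $N$ further coordinates. Write $x=(Y,w,v)$, where $v$ is the remaining orthogonal component. The norm of $Y$ is the Frobenius norm. Define

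$$W(Y)=\frac{3K}{2}\Bigl(\sum_iY_{1i}(A_i+A_i^T)-\sum_{i,j}Y_{ij}A_i^TA_j\Bigr).$$

For $0<\theta\le2^{-n}\delta$, put $\eta=\theta^4$ and $a=e_1+\theta e_N$, and set

$$f_0(x)=\operatorname{tr}Y^3-\sum_j\ell_j(Y)^2+w^TW(Y)w,\qquad f_1(x)=f_0(x)+\eta\,a^Tw,$$

$$\Lambda(u)=\frac32-\frac{\eta^2}{12}\,(1+2\theta\delta u).$$

These can all be written down without knowing $s$. From now on, $O(\cdot)$ hides a fixed polynomial in $n$, and $\lesssim$ hides an absolute constant.

**LEMMA 3.** Suppose the system is good and $n$ is large. Put $Y^0=ss^T/K$ and $x^0=(Y^0,0,0)$. If the coefficients of a cubic $f$ differ from those of $f_1$ by at most $\eta^3$, then $(\mathrm P_3)$ satisfies

$$\chi\lesssim K^5,\qquad |x^*-x^0|=O(\eta),\qquad \lambda^*=\Lambda\bigl(C(y)+O(\theta/\delta)\bigr).$$

**PROOF:** (i) We first show that, on the ball,

$$1-\langle x,x^0\rangle\ \lesssim\ K^4\,(1-f_0(x)). \tag{2.4}$$

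Let $\Delta=1-f_0(x)$. Let $\nu$ be the larger of 0 and the top eigenvalue of $Y$. Then $\operatorname{tr}Y^3\le\nu(1-|w|^2)$, and (2.3) gives $\|W(Y)\|\le\frac12$. Since $1-\nu(1-|w|^2)$ is at least both $1-\nu$ and $|w|^2$,

$$\Delta\ \ge\ \tfrac12(1-\nu)+\sum_j\ell_j(Y)^2 .$$

It suffices to treat $\Delta\le c_0K^{-4}$, for a small absolute $c_0$. With $z$ a top unit eigenvector, $x$ is within $2\sqrt\Delta$ of $(zz^T,0,0)$. Hence $|\ell_j(zz^T)|\lesssim\sqrt\Delta$. The diagonal forms give $|z_i^2-1/K|\lesssim\sqrt\Delta$, so the sign vector $s'$ of $z$ satisfies

$$|z-s'/\sqrt K|\lesssim K\sqrt\Delta .$$

The integers $\ell_j(s's'^T)$ have size $\lesssim K^2\sqrt\Delta$, so they vanish. Thus $s'=\pm s$ and $|x-x^0|^2\lesssim K^2\Delta$. Also $1-|x|^2\le1-\nu^2\le4\Delta$. Adding these two bounds gives (2.4).

(ii) Comparing a maximizer $x^*$ of $f$ with $x^0$ in (2.4) gives

$$|x^*-x^0|^2=O\bigl(\eta|x^*-x^0|+\eta^3\bigr).$$

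Thus $|x^*-x^0|=O(\eta)$. Since $\nabla f_0(x^0)=3x^0$, the point $x^*$ lies on the sphere.

Choose a rotation $V$ with $Vx^0=x^*$ and $\|V-I\|=O(\eta)$. The function $h=f\circ V-f_0$ has first and second derivatives $O(\eta)$ on the ball, and $\nabla h(x^0)$ is a multiple of $x^0$. Therefore

$$|h(x)-h(x^0)|\le O(\eta)\,(1-\langle x,x^0\rangle).$$

Together with (2.4) and $\|f\|\lesssim K$, this gives $\chi\lesssim K^5$.

(iii) Let $M=(I-A(s))^T(I-A(s))$, so that $W(Y^0)=\frac32(I-M)$. The eigenvalues of $M$ lie in $[\frac12,2]$. Put

$$\omega=a^TM^{-1}a,\qquad \bar w=\tfrac\eta3M^{-1}a,\qquad \Gamma(Y)=\|Y\|^3-\operatorname{tr}Y^3+\sum_j\ell_j(Y)^2 .$$

On the sphere, within $O(\eta)$ of $x^0$, completing the square gives

$$f=1+\frac{\eta^2\omega}{6}-\Gamma(Y)-\frac32|v|^2-\frac32(w-\bar w)^TM(w-\bar w)+O(\eta^3).$$

The three subtracted terms are nonnegative, and all vanish at $(\sqrt{1-|\bar w|^2}\,Y^0,\bar w,0)$. Each is therefore $O(\eta^3)$ at $x^*$. Euler's identity now yields

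$$2\lambda^*=\langle\nabla f(x^*),x^*\rangle=3f(x^*)+\sum_j\ell_j(Y^*)^2-2\eta\,a^Tw^*+O(\eta^3)=3-\frac{\eta^2\omega}{6}+O(\eta^{5/2}).$$

The first row of $A(s)$ is zero. Hence (2.3) gives

$$\omega=|(I-A(s))^{-T}a|^2=1+2\theta\delta\,C(y)+O(\theta^2). \tag{2.5}$$

Since $\eta^{1/2}=\theta^2$, the formula for $\lambda^*$ follows. □

The error term in Lemma 3 depends on $s$, and a procedure might exploit it. The next lemma supplies an efficient check on whether it could have done so.

Consider a procedure with inputs $(f,\lambda)$ and at most $T\ge n$ steps. Its computation tree has at most $3^T$ tests. By the usual rules for fractions, each computed number is a quotient of polynomials of degree at most $2^T$ in the inputs. The denominator is nonzero whenever that step is reached.

We use the following theorem of Castryck, Cluckers, Dittmann and Nguyen [17]. An integral projective plane curve over the rationals, of degree $D$, has at most $cD^4H^{2/D}$ rational points of height at most $H$, where $c$ is absolute.

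**LEMMA 4.** Let the procedure be strongly polynomial, and let $n$ be large. Let $f$, a nonconstant affine function $\Lambda$, and an integer $Q\ge2^{10T}$ have rational descriptions of polynomial length. There is a polynomial time check which, given these and an integer $t$ of polynomial length, may raise a flag, such that:

(a) For $t=U_Q$, the flag is raised with probability at most $2^{-T}$.

(b) If no flag is raised, each function of $u$ tested on the path of $(f,\Lambda(t))$ is either identically zero or free of zeros on $I_t=[t-\frac13,t+\frac13]$.

**PROOF:** Run the procedure symbolically on $(f,\Lambda(u))$, following the branches taken at $u=t$. Keep all rational functions in lowest terms. Raise the flag if a description exceeds a polynomial budget, specified below. Raise it also if Sturm's method finds a zero in $I_t$ of a nonzero tested function. This ensures (b).

Over the whole tree, the nonzero test numerators have at most $6^T$ real zeros in $u$. Except with probability

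$$6^T(2^{5T+1}+1)/Q\le2^{-T},$$

none is within $2^{5T}$ of $t$. In this case all integers $t'\in[t,t+2^{5T}]$ follow the same path. It remains to show that the budget suffices.

Let $\varphi(u)$ be computed on this path. Strong polynomiality bounds the lengths of all these $t'$ and $\varphi(t')$ by a polynomial quantity $\sigma$. The graph of $\varphi$ is an integral curve of degree $D\le2^T+1$. It has at least $2^{5T}$ rational points of height at most $2^{2\sigma}$. If $D>\sigma$, the cited theorem allows only $16c(2^T+1)^4$ such points, which is fewer. Hence $D\le\sigma$.

The coefficients of the reduced numerator and denominator are then determined, up to a common factor, by linear interpolation equations at $2\sigma+1$ of the points. Cramer's rule bounds their lengths by a polynomial in $\sigma$. Take the resulting bound as the budget. □

**THEOREM 1.** Assume $H_1$. Fix $\varepsilon,\gamma>0$ and a strongly polynomial procedure. For all large $n$ there is a nonempty open set of cubics $f$ such that $(\mathrm P_3)$ has condition number at most $n^\gamma$, and the procedure, given $f$ and the exact multiplier $\lambda^*$, does not output a nonzero $\hat x$ with

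$$\langle\hat x,x^*\rangle\ge\varepsilon|\hat x| . \tag{2.6}$$

**REMARK:** Take $\varepsilon=\frac12$. By (2.1), any feasible output then falls short of the optimal value by at least $\frac12n^{-\gamma}\|f\|$.

**PROOF OF THEOREM 1.** We may take $\varepsilon$ rational and less than 1. Suppose the assertion fails for infinitely many $n$. For these $n$, every nonempty open set of cubics with $\chi\le n^\gamma$ contains one on which the procedure achieves (2.6). We shall distinguish the two distributions of Lemma 2.

(i) *The distinguisher.* Choose $\kappa=\lfloor n^\beta\rfloor$, with $\beta>0$ so small that $K^2+N\le n$ and Lemma 3 gives $\chi\le n^\gamma$. This choice does not depend on $B$.

Let $\bar s$ have zeros in its first $K_0$ positions, and the copies of $b$, written as signs, in the others. Put $\bar x=(\bar s\bar s^T/K,0,0)$. This point can be computed from $b$. For a good system, $|\bar x-x^0|^2\le2/\kappa$. Append to the procedure the test

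$$\langle\hat x,\bar x\rangle^2>(\varepsilon/2)^2|\hat x|^2 . \tag{2.7}$$

A run without output counts as failing the test. Let $T\ge n$ be a polynomial bound on the steps of the extended procedure. Now set $B=10T$ and $\theta=2^{-n}\delta$.

Given $(b,R,Z,t)$, construct $f_1$. Form $f$ by adding to each coefficient an independent choice among $2^{4T}$ equally spaced values in $[0,\eta^3/2]$. Apply the check of Lemma 4, and run the extended procedure on $(f,\Lambda(t))$. Accept if the flag is raised or (2.7) holds. All numbers have polynomial length, so this can be done by a randomized circuit of polynomial size.

(ii) *The ideal case.* Here $t$ is independent of $(f,b)$, so the flag has negligible probability. Also $b$ is independent of $(f,t)$, and hence of $\hat x$.

Fix a nonzero output and normalize it to $|\hat x|=1$. Write its symmetric matrix component as $\sum_i\nu_iz_iz_i^T$, with orthonormal $z_i$. Then

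$$\langle\hat x,\bar x\rangle=\sum_i\nu_i\langle z_i,\bar s\rangle^2/K .$$

The terms with $|\nu_i|\le\varepsilon/4$ contribute at most $\varepsilon/4$ in absolute value. There are at most $16/\varepsilon^2$ others. For (2.7) to hold, one of these must have $\langle z_i,\bar s\rangle^2/K\ge\varepsilon^3/64$.

Now $\langle z_i,\bar s\rangle/\sqrt K$ is a linear combination of independent signs, with squared coefficients totalling at most $1/\kappa$. Hoeffding's inequality bounds each such probability by $2\exp(-\kappa\varepsilon^3/128)$. Acceptance therefore has negligible probability.

(iii) *The real case.* Consider each test numerator in the tree that is not the zero polynomial in $(f,\lambda)$. Regard it as a polynomial in $\lambda$, and select one nonzero coefficient. Let $\Pi(f)$ be the product of the selected coefficients. Its degree is at most $6^T$. By the Schwartz-Zippel bound, our random $f$ has $\Pi(f)=0$ with probability at most $6^T/2^{4T}$.

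Thus, with at least inverse polynomial probability, the system is good and $\Pi(f)\ne0$. We show that the distinguisher then accepts. We may suppose that no flag is raised.

A test on the path that vanishes identically in $u$ vanishes identically in $(f,\lambda)$, because $\Pi(f)\ne0$. Every other test on the path has no zero on the compact set $\{f\}\times\Lambda(I_t)$. Induction along the path gives a neighborhood $\Omega$ of $f$ such that all inputs in $\Omega\times\Lambda(I_t)$ follow this same path.

Shrink $\Omega$ so that Lemma 3 applies throughout it. By supposition, the procedure achieves (2.6) at some $f'\in\Omega$. Since $t=C(y)$, the exact multiplier of $f'$ lies in $\Lambda(I_t)$. The solution for $f'$ is at distance less than $\varepsilon/2$ from $\bar x$, so this run passes (2.7). The run on $(f,\Lambda(t))$ follows the same path and passes it also.

The two acceptance probabilities differ by an inverse polynomial for infinitely many $\kappa$. This contradicts Lemma 2. □

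## III. Discussion

The programs in Theorem 1 satisfy the hypotheses of Gould and Howe, so $x^*$ is a local maximizer of their extended Lagrangian. By the dimension count in Section I, for almost all of these programs it is the only local maximizer that is feasible and satisfies complementary slackness. Their search thus has exactly one acceptable answer. Under $H_1$, no strongly polynomial method finds that answer for almost all data, whichever extended Lagrangian it uses.

Since $\chi\le n^\gamma$, it would not help to let the number of steps depend polynomially on the condition number as well. Some complexity assumption is unavoidable. If P = NP, these programs could be solved approximately by normalizing and rounding their coefficients.

The theorem has two limits. First, the open set is very small and depends on the procedure. Nothing is proved about approximate recovery for a typical cubic, such as one with independent Gaussian coefficients. Second, the theorem does not cover procedures whose number of arithmetic steps grows with the binary length of the coefficients.

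## IV. Formulas

The dimension count in Section I is also valid over the complex numbers. A generically injective algebraic map in characteristic zero has a rational inverse on its image. Hence, for almost every $f$ with $\lambda^*>0$, the solution is a rational function of $(f,\lambda^*)$. One may ask whether this function can be evaluated in few steps if very long numbers are allowed.

For this question we strengthen the assumption.

**$H_2$:** Assumption $H_1$ remains true when the distinguishers are polynomial procedures, with no bound on the lengths of their numbers.

This is less established than $H_1$. The two are equivalent if the sign of an integer given by a straight-line program can be found by circuits of polynomial size; see [18] for that problem. Under a different unproved conjecture the sign problem is NP-hard [19], and then $H_2$ fails. The assumption $H_2$ is used only in this section.

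**THEOREM 2.** Under $H_2$, the conclusion of Theorem 1 holds for every polynomial procedure.

**PROOF:** Lemmas 1 and 2 hold for the larger class of distinguishers, with the same proofs. Only the choice of $\theta$ and the check of Lemma 4 must be changed.

Regard $\theta$ as an indeterminate. Each test numerator is then a polynomial $\Phi(\theta,u)$. After denominators are cleared, its degree and coefficient lengths are at most $2^{p_0}$, for a polynomial $p_0$ in $n$. If $\Phi\ne0$, write $\Phi=\theta^k\Phi_0(u)+{}$higher powers of $\theta$, with $\Phi_0\ne0$.

By repeated squaring compute

$$\rho=2^{-2^{p_1}},\qquad \theta=2^{-2^{p_2}},$$

where $p_1$, and then $p_2$, are sufficiently large polynomials. We may thereby arrange that $|\theta^{-k}\Phi-\Phi_0|\le\sqrt\theta$ for $|u-t|\le1$. Raise the flag if some test numerator on the path satisfies

$$|\Phi(\theta,t+\rho)|>2|\Phi(\theta,t)| .$$

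This takes polynomially many steps.

If $\Phi_0(t)\ne0$, it is a nonzero integer. Then $\theta^{-k}\Phi$ is within $\frac14$ of it on $[t-\rho,t+\rho]$. This numerator has no zero there and raises no flag.

If $\Phi_0(t)=0$, the first nonzero Taylor term gives $|\Phi_0(t+\rho)|\ge\frac12\rho^{2^{p_0}}>3\sqrt\theta$. The flag is then raised.

Consequently at most $6^T$ integers $t$ in the relevant range are flagged, and Lemma 4(b) holds with $I_t=[t-\rho,t+\rho]$. The error $O(\theta/\delta)$ in Lemma 3 is less than $\rho$. The proof of Theorem 1 now applies. □

For exact recovery the failure extends to almost every program.

**COROLLARY.** Assume $H_2$ and fix a polynomial procedure. For all large $n$, the cubics with $\lambda^*>0$ for which it returns $x^*$ exactly from $(f,\lambda^*)$ form a null set.

**PROOF:** Otherwise, for infinitely many $n$, one path succeeds on a set of positive measure. Delete its branches to obtain a straight-line program. Consider

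$$\mathcal M=\{(f,x,\lambda):\ |x|=1,\ \nabla f(x)=2\lambda x\}.$$

Solving for the linear part of $f$ shows that $\mathcal M$ is a connected analytic manifold of the same dimension as the space of cubics. Its null sets therefore project to null sets.

The straight-line program is thus defined and equal to $x$ on a subset of $\mathcal M$ of positive measure. By analyticity, it is defined and equal to $x$ almost everywhere on $\mathcal M$. It then solves almost every $(\mathrm P_3)$ with $\lambda^*>0$, contrary to Theorem 2. □

## V. Example

The following example shows the purpose of Lemma 1. Take any system of forms as in Lemma 2(a) having a unique sign solution $s$ with $s_1=1$. Omit the variables $w$, so that

$$f_0=\operatorname{tr}Y^3-\sum_j\ell_j(Y)^2 .$$

The multiplier is $3/2$, whatever $s$ may be. Now add $\eta K\sum_i3^{-i}Y_{1i}$, and perturb all coefficients by at most $\eta^2$. From (2.4) and Euler's identity,

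$$\frac{2\lambda^*-3}{\eta}=\sum_{i=1}^K3^{-i}s_i+O(\eta).$$

For small $\eta$, the sign of the left side is $s_1$. After $s_1/3$ is subtracted, the sign is $s_2$, and so on. Thus $K$ comparisons recover $s$ throughout an open set of programs, however hard the original equations were.

In Lemma 3 the leading part of the multiplier is $\Lambda(C(y))$ in place of $3/2$. A procedure that isolated it accurately enough to read what lies beneath would distinguish $C(y)$ from a random integer.

## VI. Application

The question in [1] accepts any local solution as an answer, and Theorem 1 does not exclude finding a different one. With a quartic constraint this possibility can also be removed.

**THEOREM 3.** Assume $H_1$ and fix a strongly polynomial procedure. For all large $n$ there is a nonempty open set of pairs $(f,g)$, with $f$ linear and $g$ a single polynomial of degree at most four, on which the following hold.

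(i) Problem (P) has exactly one Kuhn-Tucker point. It is the global solution and satisfies second order sufficiency with $\lambda^*>0$.

(ii) The procedure, given $f$, $g$ and the exact $\lambda^*$, does not output a feasible point.

**PROOF:** Keep the notation of Section II, but write $x=(z,w,v)$ with $z\in R^K$. Put

$$g_0(x)=(z_1-1)^2+\sum_j\ell_j(zz^T)^2+|(I-A(z))w|^2+|v|^2 .$$

Let the coefficients of $f$ and $g$ be within $\eta^4$ of those of

$$a^Tw\qquad\text{and}\qquad g_0(x)+\eta^3|x|^4-\eta^2,$$

respectively. Suppose the system is good, and let $x^0=(s,0,0)$.

The perturbation of $g$ is at most $\eta^3(1+|x|^4)$ in absolute value. Hence every feasible point has $g_0\le2\eta^2$. The diagonal forms and the integrality argument of Lemma 3 give $z=s+O(\eta)$. By (2.3), $x=x^0+O(\eta)$.

The matrix $\tilde M=\frac12\nabla^2g_0(x^0)$ is block diagonal, with blocks $M_z$, $M$ and $I$. The terms $(z_1-1)^2$ and $(z_i^2-z_1^2)^2$ make $M_z$ positive definite, with inverse of norm $O(1)$. Thus $g$ has positive definite Hessian on a ball containing the feasible set. Since $g(x^0)<0$ and $\nabla f\ne0$, assertion (i) follows.

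Write $x^*=x^0+\eta\xi$. The Kuhn-Tucker equations become

$$\xi^T\tilde M\xi=1+O(\eta),\qquad (0,a,0)+O(\eta^4)=\lambda^*\eta\,\bigl(2\tilde M\xi+O(\eta)\bigr).$$

Take the norm defined by $\tilde M^{-1}$ in the second equation. This gives $2\eta\lambda^*=\sqrt\omega+O(\eta)$. By (2.5),

$$\lambda^*=\tilde\Lambda\bigl(C(y)+O(\theta/\delta)\bigr),\qquad \tilde\Lambda(u)=\frac{1+\theta\delta u}{2\eta}.$$

Repeat the proof of Theorem 1, using $\tilde\Lambda$ and a grid in $[0,\eta^4/2]$ for the coefficients of $(f,g)$. Replace (2.7) by the test that the signs of the designated coordinates of the output spell $b$. In the ideal case this has probability at most $2^{-\kappa}$. For a good system every feasible point passes it. The same contradiction proves (ii). □

## Abstract

Exact Lagrange multipliers yield the solution of almost every program with quadratic data by linear algebra. Assume that pseudorandom functions with formulas of polynomial size exist, as they do if factoring Blum integers is hard. Then, in all large dimensions, every strongly polynomial procedure fails to approximate the solution from its exact multiplier on a nonempty open set of well conditioned cubic programs over the ball. With a linear objective and one quartic constraint, it fails on a nonempty open set even to find a feasible point.
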